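\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1.00in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\paragraph}[1]{\vspace{0.15cm}\noindent {\bf #1}.}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sk}{\mathrm{sk}}
\newcommand{\pmin}{p_{\mathit{min}}}

\title{Time--Memory Trade-offs for Loosely Self-stabilizing\\ Congestion Control with Perfect Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study congestion control in the model of Feldmann, G\"otte and Scheideler (SSS 2019). Each of $n$ clients contacts a server with some probability per round. The server does not know $n$ and can adjust the probabilities of the clients it hears from. In the \emph{ideal} state, all probabilities are equal and, up to rounding, sum to a prescribed constant. Feldmann et al.\ named this goal and solved a relaxation of it. We give a loosely self-stabilizing protocol for the ideal state itself, together with lower bounds.

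Suppose that identifiers have $W=\Theta(\log n)$ bits with $W\ge 2\log n$, that the server has $S\ge C_0W$ bits of memory, and that the initial probabilities are at least $c/n$, for suitable constants $C_0$ and $c$. Then the following holds up to polylogarithmic factors. For a polynomial holding time of at least $n^3$, the optimal convergence time is $n+n^2/S$. This remains true if load and fairness only have to be right up to constant factors, provided that the probabilities stay unchanged during the holding time. With logarithmic memory and any holding time $n^3\le\beta\le 2^n$, the optimal convergence time to the ideal state is $n^2\log\beta$.
\end{abstract}

\section{Introduction}

A server is contacted by an unknown number $n$ of clients. In each round, client $v$ sends a message with probability $p(v)$, and the server can process only a constant number of messages. By answering a message, the server can give its sender a new probability. It wants to keep the total load $P=\sum_v p(v)$ at a prescribed constant and to share this load equally. It has little memory, and both its memory and the probabilities may initially be corrupted.

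Feldmann, G\"otte and Scheideler~\cite{FGS} introduced this problem. They described the ideal outcome as a state in which $P$ equals the server's capacity and $p(v)=p(w)$ for all clients $v,w$. Their main theorem concerns a weaker goal, in which $P$ lies in an interval of constant length and every client has probability $\Omega(P/n)$. With logarithmic memory, their protocol reaches such a state in $\tilde O(\pmin^{-1}+n^3)$ rounds, where $\pmin$ is the smallest initial probability, and keeps these properties for polynomially many rounds. They also give a lower bound of $\Omega(\pmin^{-1}\log n+n)$, which does not depend on the memory.

We ask whether the ideal state can be reached and held, and at what cost. For identifiers of logarithmic length, we show that logarithmic memory and $\tilde O(\pmin^{-1}+n^2)$ rounds suffice for any polynomial holding time. We also show that the quadratic term is necessary: if the holding time exceeds the convergence time by a large enough constant factor, then the product of convergence time and memory is $\Omega(n^2)$.

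One might expect this cost to come from the exact load, since an exact load reveals $n$. But it remains when the load may be wrong by any constant factor, although such an error is visible within $O(\log n)$ rounds. We prove it for every protocol that achieves the weaker goal of~\cite{FGS} and then leaves the probabilities alone. Finally, we show that long holding times are expensive. With logarithmic memory, holding the ideal state for $\beta\in[n^3,2^n]$ rounds costs $\tilde\Theta(n^2\log\beta)$ rounds of convergence.

\section{Model and Definitions}

\subsection{System Model}

\paragraph{Network Model}
We use the model of~\cite{FGS}. There is one server and a set $V$ of $n$ clients with distinct $W$-bit identifiers, so $n\le 2^W$. We identify a client with its identifier. The server knows $W$ but not $V$ or $n$. Each client $v$ stores a probability $p(v)\in(0,1]$, which is a multiple of $g=2^{-bW}$ for an integer constant $b\ge3$. We write $P=\sum_v p(v)$ and $\pmin=\min_v p(v)$.

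\paragraph{Computational Model}
In every round, each client $v$ independently \emph{pings} the server with probability $p(v)$ by sending $(v,p(v))$. The server has a constant capacity $\sigma\ge1$. If there are more than $\sigma$ pings, it \emph{receives} a uniformly random set of $\sigma$ of them, and otherwise it receives all of them. A round without pings is \emph{idle}. The server may answer each received ping with a new probability, which the client adopts.

The server may use randomness and arbitrary computation within a round, but it keeps only $S\ge1$ bits from one round to the next. A \emph{state} $(y,p)$ consists of the memory content $y$ and the vector $p$ of probabilities. We assume throughout that $n$ exceeds a sufficiently large constant. The notation $\tilde O,\tilde\Theta$ hides polylogarithmic factors in $n$, and $\log$ has base~$2$.

\subsection{Problem Statement}

Fix a constant target load $\lambda>0$. The choice in~\cite{FGS} is $\lambda=\sigma$. Let $q_N$ be $\lambda/N$ rounded down to a multiple of $g$. For $1\le N\le 2^W$, these values are distinct and satisfy $\lambda/2\le Nq_N\le\lambda$.

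\begin{definition}[Safety Conditions]
A state is \emph{ideal} if $p(v)=q_n$ for all $v\in V$. For constants $0<L\le R$ and $0<\gamma\le1$, a state is \emph{busy} if $P\in[L,R]$, and \emph{weakly fair} if $p(v)\ge\gamma P/n$ for all $v\in V$.
\end{definition}

A protocol is \emph{$(\alpha,\beta)$-loosely self-stabilizing}~\cite{Sudo12} if it reaches a legitimate state within $\alpha$ rounds in expectation and, from any legitimate state, maintains its safety condition for $\beta$ rounds in expectation. We call $\alpha$ the convergence time and $\beta$ the holding time. We work with the following version.

\begin{definition}[Settling]\label{def:settling}
A protocol is \emph{$(\alpha,\beta)$-settling} for a safety condition, a client set and a bound $\pi$ if there is a set of \emph{legitimate} states, all of them safe, with two properties.
\begin{itemize}
\item[(i)] From every state with $\pmin\ge\pi$, the expected time to reach a legitimate state is at most $\alpha$.
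\item[(ii)] From every legitimate state, the expected time until some probability changes is at least $\beta$.
\end{itemize}
\end{definition}

Suppose that the safety condition depends only on $p$ and includes \emph{perfect fairness}, that is, $p(v)=p(w)$ for all $v,w$. A round changes at most $\sigma<n$ probabilities, so the first change violates safety. For such conditions, and in particular for the ideal state, settling is the same as loose self-stabilization.

\subsection{Technical Contributions}

\paragraph{Tolerance Does Not Help}
Take the probabilities of a legitimate state and remove clients one at a time. Eventually the remaining probabilities belong to no legitimate state. At the step where this first happens, the server must react quickly to the loss of a single client, and must almost never react if no client is lost. This holds however wide the interval $[L,R]$ is. An information argument shows that the task takes $\Omega(n^2/S)$ rounds.

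\paragraph{Certificates and Their Limits}
In a legitimate state, the server's memory may depend on the entire client set. Our protocol exploits this by storing a sketch from which it can name a few missing clients. Once a client is named, its absence is cheap to confirm. A lower bound for long holding times must defeat every such certificate. We find a small group of clients about whose individual members the certificate says almost nothing. We then show that their pings look like pings of the other clients, even to a server that has listened for a long time.

\paragraph{Corrupted Estimates}
A server that starts with a huge estimate of $n$ might assign tiny probabilities and thereby silence its clients. Our server lowers probabilities in small steps and discards such an estimate before much harm is done.

\subsection{Our Contribution}

We prove three bounds on the convergence time $\alpha$.
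\begin{enumerate}
\item For $S\ge C_0W$ with a constant $C_0$, and $2\le\beta\le\exp(2^W)$, there is a loosely self-stabilizing protocol for the ideal state (Theorem~\ref{thm:upper}) with
\[
\alpha\le W^{O(1)}\cdot\Big(\pmin^{-1}+\frac{n^2}{S}+n\log\beta+\frac{n^2\log\beta}{S^2}\Big).
\]
\item If $\beta/\alpha$ exceeds a large enough constant, every protocol that settles in a busy and weakly fair state has $\alpha=\Omega(n^2/S+n\log(\beta/\alpha))$ (Theorem~\ref{thm:lower}).
\item If the state must also be ideal and $2\log n\le W\le S$, then $\alpha=\Omega(n^2\log(\beta/\alpha)/S^3)$ (Theorem~\ref{thm:hold}).
\end{enumerate}
The lower bounds use only initial states with $\pmin=\Omega(1/n)$. For $W=\Theta(\log n)$ and $n^3\le\beta\le2^n$, they match the protocol up to polylogarithmic factors if $S$ is polylogarithmic, if $S\ge\log\beta$, or if $S\ge\sqrt n$ (Corollary~\ref{cor:tight}). In the remaining range, a gap of up to a factor $\tilde O(S)$ is left. The lower bounds do not apply to protocols that keep changing probabilities during the holding time, as the protocol of~\cite{FGS} may do.

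Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:protocol} describes the protocol, and Section~\ref{sec:analysis} contains the analysis and the lower bounds. Every proof that is sketched there is given in full in the appendix.

\section{Related Work}\label{sec:related}

\paragraph{Congestion Control}
The closest work is~\cite{FGS}, from which we take the model, the safety conditions and the use of time windows to estimate the load. Chiu and Jain~\cite{CJ} analyze convergence to fairness under increase and decrease rules. Cobb and Gouda~\cite{CG} stabilize max-min fair rates without per-flow state at the routers, in a different network model.

\paragraph{Self-stabilization}
Loose stabilization is due to Sudo et al.~\cite{Sudo12}. Settling is a loose counterpart of silent stabilization~\cite{DGS}, applied only to the clients' variables. Lower bounds that relate convergence and holding time are known for population protocols~\cite{Izumi,Sudo21,DG}. Our term $n\log(\beta/\alpha)$ uses the familiar idea that part of the system may stay inactive by chance. The two quadratic terms need other arguments.

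\paragraph{Counting}
A base station with uncorrupted memory can count agents by marking them~\cite{ABBS}. We use this idea while setting up the probabilities. Loosely stabilizing counting in population protocols is studied in~\cite{DE,KL,DG}. There, every agent has working memory that it may keep changing.

Doty and Graeber~\cite[Section 1.1]{DG} observe informally, by adding agents one at a time, that a protocol holding an approximate count must either be sensitive to a single agent or behave in an all-or-nothing manner. They avoid the difficulty by counting exactly. The first step in the proof of Theorem~\ref{thm:lower} is a rigorous form of this observation in our model. Returning to a legitimate state after each removal forces the first alternative.

\paragraph{Streams and Communication}
Identifying missing items from power sums is a known technique~\cite{EG}. Our bound for detecting one absent client follows the direct-sum method of information complexity~\cite{BJKS}, as used for statistical detection in~\cite{Shamir,BGMNW}. Quadratic time--space trade-offs for related problems are known in the random-query model~\cite{RZ,Dinur}. They concern zero or constant error, and the memory does not start with a certificate for the input. Theorem~\ref{thm:hold} has to handle both a certificate and a very small false-alarm probability. Its proof fixes a maximal set of overly likely coordinates, a device from lifting theorems~\cite{GLMWZ} and sunflower bounds~\cite{ALWZ}.

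\section{Protocol Description}\label{sec:protocol}

The server alternates between a \emph{set-up}, in which it counts the clients and assigns their probabilities, and \emph{monitoring}, in which it checks its count by listening. A failed check causes a \emph{reset}, which starts a new set-up.

\subsection{Variables and Constants}

Table~\ref{tab:vars} lists the main variables and constants. The server also keeps a constant number of counters and timers, a buffer of $B$ identifiers and a second sketch. Counters stop at the top of their range. A memory content outside the stated ranges, such as a timer exceeding the length of its period, causes a reset. The total memory is $O(BW)$ bits, which is at most $S$ if $C_0$ is large enough.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lp{13cm}@{}}
\toprule
$C,C_0$ & Sufficiently large integer constants, depending on $\sigma$, $\lambda$ and $b$.\\
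$c_0,m_0$ & The constant $c_0=\min\{1/4,\lambda/2\}$ and a constant power of two $m_0\ge\max\{4,8\lambda\}$.\\
$B$ & The batch size $\min\{\lfloor S/(C_0W)\rfloor,2^W\}$.\\
$\kappa$ & The confidence parameter $\lceil W+\ln\beta\rceil$.\\
$m$ & A guess for $n$. It is a power of two in $[m_0,2^{W+2}]$.\\
$N,Z$ & The number $N\le2^W$ of counted clients and their sketch. Once counting has ended, the range of $N$ is $[m/4,2^W]$, so $q_N\le\min\{1/2,4\lambda/m\}$.\\
$u$ & An identifier, called the suspect.\\
\bottomrule
\end{tabular}
\caption{Main variables and constants at the server.}
\label{tab:vars}
\end{table}

We view identifiers as elements of a prime field whose order lies between $2^W$ and $2^{W+1}$. The \emph{sketch} of a set $A$ is
\[
\sk(A)=\Big(\sum_{v\in A}v^j\Big)_{j=1,\dots,B}.
\]
If $|A|\le B$, Newton's identities recover the polynomial $\prod_{v\in A}(X-v)$ from $|A|$ and $\sk(A)$, because the characteristic exceeds $B$. So such a set is determined by its size and its sketch.

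\subsection{Counting the Clients}

To \emph{steer} a client toward a target $q$, the server answers a ping carrying $p$ with $\max\{q,p^-\}$, where $p^-$ is $(1-1/W)p$ rounded up to a multiple of $g$. Thus a probability below the target jumps to it, and one above the target approaches it gradually.

A reset sets $m=m_0$, clears the counters and starts a \textsc{Search}. Each of the following \emph{stages} lasts $CmW^2$ rounds, and its steering applies to all received pings.
\begin{description}
\item[\textsc{Search}.] Steer toward $1/m$. If at least a quarter of the rounds were idle, continue with \textsc{Count}. Otherwise double $m$ and start a new \textsc{Search}.
\item[\textsc{Count}.] Start with $N=0$ and $Z=0$, and steer toward $1/m+g$. For each received ping $(v,1/m)$, add $1$ to $N$ and $\sk(\{v\})$ to $Z$. At the end, reset if $N<m/4$, and otherwise continue with \textsc{Assign}.
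\item[\textsc{Assign}.] Steer toward $q_N$. Then start monitoring.
\end{description}
Each stage is divided into windows of $CW$ rounds. The server performs a \emph{low-load reset} after any window in which the fraction of non-idle rounds is below $c_0/4$.

\subsection{Core Protocol}

We now describe monitoring. If the server receives a ping whose probability differs from $q_N$, it steers that client toward $1/m_0$ and resets. It answers no other ping.

Let $\theta_N=(1-q_N)^N\in[e^{-2\lambda},e^{-\lambda/2}]$. A \emph{load test with tolerance $\delta$} observes $\lceil C\kappa/\delta^2\rceil$ rounds and resets if the fraction of idle rounds differs from $\theta_N$ by more than $\delta$. We use the tolerances
\[
\delta_1=\tfrac12\min\{e^{-2\lambda},\,1-e^{-\lambda/2}\}\quad\text{(coarse)}
\qquad\text{and}\qquad
\delta_2=\frac{e^{-2\lambda}\lambda B}{4N}\quad\text{(fine)}.
\]
Coarse tests run back to back from the start of monitoring. Whenever a coarse test starts and no \emph{audit} is in progress, an audit starts in parallel. It has four steps.
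\begin{enumerate}
\item \emph{Measure.} Run one fine test.
\item \emph{Scan.} Start with $V'=\emptyset$ and a threshold below all identifiers. In a \emph{pass} of $CNW$ rounds, collect the $B$ smallest distinct received identifiers above the threshold. Add them to $V'$ and raise the threshold to the largest of them. Repeat until a pass collects fewer than $B$ identifiers. Of the set $V'$, store only $|V'|$, $\sk(V')$ and whether $u\in V'$.
\item \emph{Compare.} If $|V'|>N$, reset. If $|V'|<N-B$, end the audit. Otherwise find the set $K$ of identifiers with $|K|=N-|V'|$ and $\sk(K)=Z-\sk(V')$. Reset if there is no such set or if $u\in K\cap V'$.
\item \emph{Wait.} If $K\ne\emptyset$, set $u=\min K$, listen for $CN\kappa$ rounds, and reset if $u$ is not received.
\end{enumerate}
The length of a pass does not depend on $\beta$, so a scan may overlook clients far more often than once in $\beta$ rounds. For this reason, a low count alone never causes a reset. A small deficit is checked by waiting for a named client, and a large one is left to the fine test. The condition $u\in K\cap V'$ exposes a corrupted sketch that keeps naming a client who is present.

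\section{Analysis}\label{sec:analysis}

\begin{definition}[Legitimate State]
A state of our protocol is legitimate if it is ideal, $N=n$, $Z=\sk(V)$, and the server is monitoring and about to start an audit and a coarse test.
\end{definition}

\begin{theorem}\label{thm:upper}
Let $S\ge C_0W$ and $2\le\beta\le\exp(2^W)$. On every client set of sufficiently large size $n$, the protocol is $(\alpha,\beta)$-loosely self-stabilizing for the ideal state, with
\[
\alpha=O\Big(\frac{W^4}{\pmin}+nW^6+\frac{n^2W^2}{S}+\Big(n+\frac{n^2W^2}{S^2}\Big)\log\beta\Big).
\]
\end{theorem}

For example, let $W=\Theta(\log n)$, $S=C_0W$ and $\beta=2^{aW}\ge n^a$ for a constant $a$. Then $\alpha=O(\pmin^{-1}\log^4n+n^2\log n)$.

\subsection{Convergence Time}

Here ``w.h.p.'' means with probability $1-2^{-\Omega(W)}$, where the hidden constant can be made as large as needed. Let
\[
T=\frac{n^2W}{B}+\kappa n+\frac{\kappa n^2}{B^2}.
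\]
The analysis has three phases. The full proofs are in Appendix~\ref{app:conv}.

\subsubsection*{Phase I: Discarding the Initial Memory}

\begin{lemma}\label{lem:flush}
From any state, w.h.p.\ the system resets or reaches a legitimate state within $O(W/\pmin+nW^3+T)$ rounds. Up to that time, all probabilities are $\Omega(\min\{\pmin,1/(nW^2)\})$.
\end{lemma}

\begin{proof}[Proof Sketch]
A set-up with $m=O(n)$ ends quickly, and one with a much larger guess causes a low-load reset. During monitoring, a wrong probability is noticed when its owner is received. A wrong count or sketch is noticed by a coarse test or within two complete audits.
\end{proof}

\subsubsection*{Phase II: Reaching Every Client}

\begin{lemma}\label{lem:wake}
Suppose that the server has just reset and all probabilities are at least $\pi$. Then w.h.p.\ all probabilities are at least $c_0/n$ after $O(nW^2+W^4/\pi)$ rounds, and they remain so until round $2^{(b+1)W}$.
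\end{lemma}

\begin{proof}[Proof Sketch]
After a reset, the guess stays below $4n$, so every target is at least $c_0/n$. The load soon drops to $O(W^3)$ and stays there. Hence each client is received in time.
\end{proof}

\subsubsection*{Phase III: Exact Counting}

\begin{lemma}\label{lem:count}
Suppose that the server has just reset and all probabilities are at least $c_0/n$. Then w.h.p.\ the system reaches a legitimate state within $O(nW^2)$ rounds.
\end{lemma}

\begin{proof}[Proof Sketch]
The search ends with $n/8<m<4n$. Each of the last three stages is then long enough to bring every client to its target, so every client is counted exactly once.
\end{proof}

\subsection{Holding Time}

\begin{lemma}\label{lem:holding}
From a legitimate state, the expected time until a probability changes is at least $\beta$.
\end{lemma}

\begin{proof}
No probability changes before a reset. Every scan yields a set $V'\subseteq V$. If $|V'|\ge n-B$, uniqueness of decoding gives $K=V\setminus V'$. Hence Step 3 never resets, and Step 4 only waits for members of $V$.

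A round is idle with probability exactly $\theta_n$. By Hoeffding's inequality, a load test fails with probability at most $2e^{-2C\kappa}\le e^{-\kappa}$. In each round, a given client is received with probability at least $q_n/(1+\lambda)$ (Lemma~\ref{lem:receive}). So a wait also fails with probability at most $e^{-\kappa}$.

At most $9\beta$ tests and waits start in the first $\lceil2\beta\rceil$ rounds. The probability of a reset in this period is therefore at most $9\beta e^{-\kappa}\le1/2$.
\end{proof}

\subsection{Tightness}

The following two theorems apply to arbitrary protocols. The first holds even if the server knows a set $U$ of $n$ identifiers that contains all clients.

\begin{theorem}\label{thm:lower}
For all constants $\sigma,L,R,\gamma$ there are constants $c,C_1>0$ with the following property. Let $U$ be a set of $n$ identifiers. Consider a protocol with $S$ bits of memory that is $(\alpha,\beta)$-settling for busy and weakly fair states, on every $V\subseteq U$ with $|V|\ge cn$ and with $\pi=c/n$. If $\beta\ge C_1\alpha$, then
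\[
\alpha=\Omega\Big(\frac{n^2}{S}+n\log\frac\beta\alpha\Big).
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Removing clients one at a time yields a system in which the loss of almost any single client must be detected. In a block of $\Theta(n)$ rounds, $\Omega(n)$ clients each stay quiet with probability at least $1/2$. The memory at the end of the block holds $O(S/n)$ bits of information about a typical one of these events. So detection needs $\Omega(n/S)$ blocks. See Appendix~\ref{app:lower}.
\end{proof}

\begin{theorem}\label{thm:hold}
For all constants $\sigma,\lambda$ there are constants $c,C_1>0$ with the following property. Let $2\log n\le W\le S$. Consider a protocol with $S$ bits of memory that is $(\alpha,\beta)$-settling for the ideal state, on every client set of size between $cn$ and $n$ and with $\pi=c/n$. If $\beta\ge C_1\alpha$, then
\[
\alpha=\Omega\Big(\frac{n^2}{S^3}\log\frac\beta\alpha\Big).
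\]
\end{theorem}

\begin{proof}[Proof Sketch]
We find two client sets that differ in $O(S)$ clients, and one initial memory content for both. The smaller system must change a probability quickly, while the larger one does so with probability $O(\alpha/\beta)$. This requires a relative entropy of $\Omega(\log(\beta/\alpha))$ between their sequences of memory contents. Sampling the memory every $\Theta(n/S)$ rounds, we bound the relative entropy by $O(S^2/n)$ per sample. See Appendix~\ref{app:hold}.
\end{proof}

\begin{corollary}\label{cor:tight}
Let $2\log n\le W=O(\log n)$, $S\ge C_0W$ and $n^3\le\beta\le2^n$, and let $c>0$ be a small enough constant. Let $\alpha^*$ be the optimal convergence time to the ideal state with holding time $\beta$, in the worst case over client sets of size between $cn$ and $n$ and initial states with $\pmin\ge c/n$.
\begin{enumerate}
\item If $S\ge\min\{\log\beta,\sqrt n\}$, or if $\beta$ is polynomial in $n$, then $\alpha^*=\tilde\Theta(n^2/S+n\log\beta)$. The same holds for settling in a busy and weakly fair state, for all constants $L<R$ and $\gamma$.
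\item If $S$ is polylogarithmic in $n$, then $\alpha^*=\tilde\Theta(n^2\log\beta)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. For busy states we take $\lambda=(L+R)/2$. In Part~1, the term $n^2\log\beta/S^2$ is absorbed by the other two. In all cases the upper bound is at most $\beta^{0.9}$, so $\log(\beta/\alpha)=\Theta(\log\beta)$ for every protocol that is at least as fast. Now apply Theorems~\ref{thm:lower} and~\ref{thm:hold}.
\end{proof}

\section{Conclusion}

The ideal state can be reached and held with logarithmic memory in near-quadratic time, once the initial probabilities are not too small and the holding time is polynomial. No protocol whose probabilities settle is substantially faster. We close by noting that a little feedback to the clients does not remove the lower bound.

\begin{remark}\label{rem:tags}
Suppose that each client also stores a $W$-bit tag, which it includes in its pings and which the server may rewrite. Let the holding time end when a probability changes or when more than $F$ tags are rewritten within $n$ consecutive rounds. Then Theorem~\ref{thm:lower} holds with $S+FW$ in place of $S$ (see the end of Appendix~\ref{app:lower}).
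\end{remark}

Two questions remain open. We do not know whether $S^3$ can be replaced by $S^2$ in Theorem~\ref{thm:hold}, which would close the remaining gap. We also do not know whether that theorem extends from the ideal state to an arbitrary interval $[L,R]$.

\appendix

\section{Tools from Probability Theory}

We use Chernoff bounds also for sums of indicators whose conditional probabilities, given the past, are bounded from one side. This is justified by the usual coupling with independent trials.

Entropy $H$, mutual information $I$ and relative entropy $\KL$ are in natural units, and $\chi^2(\nu\|\mu)=\sum_x(\nu(x)-\mu(x))^2/\mu(x)$. We use the chain rule, joint convexity and data processing for $\KL$, and the standard inequalities
\[
\sum_x\big(\sqrt{\nu(x)}-\sqrt{\mu(x)}\big)^2\le\KL(\nu\|\mu)\le\chi^2(\nu\|\mu).
\]
Since $\mu\le2\nu+2(\sqrt\mu-\sqrt\nu)^2$ pointwise, every function $f$ with values in $[0,d]$ satisfies
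\begin{equation}\label{eq:transfer}
\E_\mu f\le2\,\E_\nu f+2d\,\KL(\nu\|\mu).
\end{equation}

\begin{lemma}\label{lem:sens}
Let $\xi_1,\dots,\xi_t$ be independent bits with $\Pr[\xi_i=0]\ge1/2$. Let $Y$ be a random variable on the same space with at most $2^S+1$ values. Let $G$ be the law of $Y$, and $G_i$ its law given $\xi_i=0$. Then $G_i\le2G$ pointwise, and $\sum_i\chi^2(G_i\|G)\le12S$.
\end{lemma}

\begin{proof}
The first claim is immediate. For $x\in[0,2]$ we have $(x-1)^2\le4(x\ln x-x+1)$. Hence
\[
\chi^2(G_i\|G)\le4\,\KL(G_i\|G)\le8\,I(\xi_i;Y).
\]
By independence, $\sum_iI(\xi_i;Y)\le I(\xi_1,\dots,\xi_t;Y)\le H(Y)\le2S\ln2$.
\end{proof}

\section{Convergence of the Protocol}\label{app:conv}

All periods considered here end within $2^{(b+1)W}$ rounds. We can therefore take union bounds over all clients, stages and windows without further mention.

\begin{lemma}\label{lem:receive}
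In any round, client $v$ is received with probability at least $p(v)/(1+P)$. Some client of a set $A$ is received with probability at least $\sum_{v\in A}p(v)/(\sigma(1+P))$.
\end{lemma}

\begin{proof}
If $v$ and $X$ other clients ping, then $v$ is received with probability at least $1/(1+X)$. The first claim follows from $\E X\le P$ and Jensen's inequality. The second follows because at most $\sigma$ clients are received.
\end{proof}

\begin{lemma}\label{lem:steer}
Let $a,\varepsilon>0$ be constants, and consider a stage with target $q\le a/n$, starting at any point in it. W.h.p.\ the following holds after $O(nW^2)$ rounds and for the rest of the stage.
\begin{enumerate}
\item We have $P\le nq+\varepsilon$.
\item If $q$ and all initial probabilities are at least $c_0/n$, then all probabilities equal $q$.
\end{enumerate}
The hidden constant does not depend on $C$.
\end{lemma}

\begin{proof}
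Call a client \emph{high} if its probability exceeds $q$. No client becomes high during the stage, and the total probability of the high clients never increases. Every target is $\Omega(2^{-W})$, and $g\le2^{-3W}$. So an answer to a high client either brings it to $q$ or multiplies its probability by at most $1-1/(2W)$. Thus $O(W^2)$ answers bring any client to $q$.

While the high clients have total probability above $\varepsilon$, one of them is received with probability at least $\varepsilon/(\sigma(1+a+\varepsilon))$ per round. This can happen only $O(nW^2)$ times, which proves Part~1.

For Part~2, apply Part~1 with $\varepsilon=1$. Afterwards, each client is received with probability at least $c_0/((a+2)n)$ per round. W.h.p.\ it gets enough answers within another $O(nW^2)$ rounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flush}]
\emph{Leaving the set-up.} Choose a constant $M\ge1$ such that for $m>Mn$ the target of every stage is at most $c_0/(16n)$. Before the first reset, $m$ changes only by doubling. So the stages with $m\le Mn$ last $O(nW^2)$ rounds in total.

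In a stage with $m>Mn$, Lemma~\ref{lem:steer} gives $P\le c_0/8$ after $O(nW^2)$ rounds. From then on, a round is non-idle with probability at most $c_0/8$, and the next complete window causes a reset w.h.p. If the stage is executed from its beginning, it is long enough for this to happen, because $C$ is large. Only the initial stage can be shorter. Hence the server resets or starts monitoring within $t_0=\Theta(nW^2)$ rounds.

In these $t_0$ rounds, w.h.p.\ each client pings only $O(W)$ times while its probability is at most $1/t_0$. Each answer multiplies its probability by at least $1-1/W$. So all probabilities remain at least $\pi=\Omega(\min\{\pmin,1/t_0\})$. Monitoring changes no probability before the round of the reset, and that round costs at most one more factor $1-1/W$.

\emph{Monitoring with wrong probabilities.} A round is idle with probability between $1-P$ and $e^{-P}$. If $P\notin[\delta_1/2,\ln(2/\delta_1)]$, this differs from $\theta_N$ by at least $3\delta_1/2$. Then the first complete coarse test resets w.h.p., within $O(\kappa)$ rounds.

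So assume that $P$ lies in this interval. If some client has $p(v)\ne q_N$, it is received within $O(W/\pi)=O(W/\pmin+nW^3)$ rounds w.h.p., and the server resets.

\emph{Monitoring with all probabilities equal to $q_N$.} Now $nq_N=P=\Theta(1)$, so $N=\Theta(n)$. Every pass of a scan, except possibly the first and the last, moves the threshold past $B$ clients. Hence an audit takes $O(T)$ rounds, even if its variables are corrupted, and the next one starts within $O(\kappa)$ rounds. By Lemma~\ref{lem:receive}, w.h.p.\ every client is received in every complete pass. So every complete scan yields $V'=V$. Consider the first complete audit.
\begin{itemize}
\item If $N<n$, Step 3 resets.
\item If $N>n+B$, a round is idle with probability $(1-q_N)^n\ge\theta_N(1+Bq_N)\ge\theta_N+2\delta_2$. So Step 1 resets w.h.p.
\item If $n\le N\le n+B$, then Step 3 resets or finds a set $K$. If $K=\emptyset$, then $N=n$ and $Z=\sk(V)$, so the audit began in a legitimate state. Otherwise Step 4 sets $u=\min K$. If $u\notin V$, Step 4 resets. If $u\in V$, the next audit finds the same set $K$ and resets because $u\in K\cap V'$.\qedhere
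\end{itemize}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wake}]
Call the period from one reset to the next a \emph{run}. Consider a \textsc{Search} with $m\ge2n$. By Lemma~\ref{lem:steer}, we have $P\le5/8$ in all but $O(nW^2)$ of its rounds, and each such round is idle with probability at least $3/8$. As $C$ is large, w.h.p.\ this \textsc{Search} does not double $m$. So $m<4n$ in every run.

A client is counted at most once per \textsc{Count}, so $N\le n$. Consequently every target, and the value $q_N$ used for monitoring, is at least $c_0/n$. A client therefore has probability at least $c_0/n$ once it has been received, and no client falls below this bound from above. Until it is received, a client keeps its initial probability.

It remains to bound the load. A stage has at most $\sigma CmW^2$ answers, and each increases $P$ by at most the target, which is $O(1/m)$. A run has $O(W)$ stages, and its monitoring has at most $\sigma$ answers. So the increases of $P$ in a run sum to $O(W^3)$.

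The \textsc{Search} stages of a run last $O(nW^2)$ rounds in total. They end with a low-load reset or with the start of \textsc{Count}, and both require an idle round. Thus every run contains an idle round among its first $O(nW^2)$ rounds. A round is idle with probability at most $e^{-P}$, so w.h.p.\ $P=O(W)$ in all idle rounds.

After the first idle round, the most recent idle round always belongs to the current or the previous run. Hence $P=O(W^3)$ from then on. By Lemma~\ref{lem:receive}, w.h.p.\ every client that has not yet been received is received within $O(W^4/\pi)$ further rounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
As in the previous proof, w.h.p.\ $m<4n$ and all probabilities stay at least $c_0/n$. So $P\ge c_0$, and each round is non-idle with probability at least $1-e^{-c_0}\ge c_0/2$. W.h.p.\ there is no low-load reset.

Consider a \textsc{Search} with $m\le n/8$. Call a client \emph{raised} if its probability is at least $1/m$. A raised client stays raised during the stage. In a round with $P\le4$, at most $4m\le n/2$ clients are raised. The others have total probability at least $c_0/2$, so one of them becomes raised with probability at least $c_0/(10\sigma)$. After $4m+1$ such events, $P>4$ for the rest of the stage. Thus w.h.p.\ only $O(m+W)$ rounds have $P\le4$. Every other round is idle with probability at most $e^{-4}$, so w.h.p.\ $m$ is doubled.

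The last \textsc{Search} therefore has $n/8<m<4n$. It and the next two stages each last more than $CnW^2/8$ rounds. We apply Part~2 of Lemma~\ref{lem:steer} to them in turn. After \textsc{Search}, all probabilities equal $1/m$. After \textsc{Count}, they all equal $1/m+g$, so every client was counted exactly once. Hence $N=n>m/4$ and $Z=\sk(V)$. After \textsc{Assign}, all probabilities equal $q_n$, and monitoring starts in a legitimate state. The stages take $O(nW^2)$ rounds in total.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The holding time is given by Lemma~\ref{lem:holding}. For convergence, apply Lemma~\ref{lem:flush}, then Lemma~\ref{lem:wake} with $1/\pi=O(1/\pmin+nW^2)$, then Lemma~\ref{lem:flush} again, and finally Lemma~\ref{lem:count}. Stop as soon as a legitimate state occurs. With probability at least $1-2^{-(b+2)W}$, this happens within
\[
O(W^4/\pmin+nW^6+T)
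\]
rounds. Since $\pmin\ge g$ in every state, this number is always at most $2^{(b+1)W}$. Repeating the argument after a failure therefore adds only $O(1)$ to the expectation. The stated bound follows from $1/B=O(W/S+1/n)$, $\kappa=O(W+\log\beta)$ and $S\ge W$.
\end{proof}

\section{Lower Bound for Every Tolerance}\label{app:lower}

We begin with two consequences of Definition~\ref{def:settling}. Call a probability vector \emph{legitimate} for $V$ if it occurs in some legitimate state of $V$.

\begin{lemma}\label{lem:dichotomy}
Consider a protocol that is $(\alpha,\beta)$-settling on $V$, an integer $\tau\ge10\alpha$, and a vector $p$ with $\pmin\ge\pi$.
\begin{enumerate}
\item If $p$ is legitimate, there is a memory content $y$ such that, from $(y,p)$, a change of $p$ within $\tau$ rounds has probability at most $\tau/\beta$.
\item If $p$ is not legitimate, then for every $y$ such a change has probability at least $9/10$.
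\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varepsilon$ be the minimum over $y$ of the probability of a change within $\tau$ rounds. From any state with vector $p$, the vector survives $j\tau$ rounds with probability at most $(1-\varepsilon)^j$. If $p$ is legitimate, this gives $\varepsilon\beta\le\tau$. If it is not, it must change before a legitimate state is reached, and Markov's inequality gives Part~2.
\end{proof}

\paragraph{Blocks and Outcomes}
In both lower bounds, we divide the first $\tau=r\ell$ rounds into $r=\lceil10\alpha/\ell\rceil$ \emph{blocks} of some length $\ell=O(n)$. We have $\alpha=\Omega(n)$: if all probabilities start at $1$, then all but $O(1)$ clients must be answered before the state is safe. Hence $\tau=\Theta(\alpha)$. Choosing $C_1$ large makes $\beta/\tau$ exceed any given constant and ensures $\log(\beta/\tau)=\Theta(\log(\beta/\alpha))$.

The \emph{outcome} $Y_j$ of block $j$ is the symbol $\bot$ if some probability has changed by the end of the block. Otherwise it is the memory content at that time. Let $Y_0$ be the initial memory content. The outcomes form a Markov chain with at most $2^S+1$ states, in which $\bot$ is absorbing.

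To generate an outcome, we may toss all the clients' coins for the block in advance with the initial probabilities, because the outcome is decided once a change occurs. A client is \emph{quiet} in a block if none of its coins calls for a ping. Conditioning on $v$ being quiet gives exactly the transition law of the system without $v$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Enlarging $R$ only weakens the safety condition, so assume $R\ge1$. Let
\[
c=\frac{\gamma L}{3R},\qquad n_0=\Big\lfloor\frac{\gamma Ln}{2R}\Big\rfloor,\qquad \ell=\Big\lfloor\frac{n_0}{4R}\Big\rfloor.
\]

\emph{Step 1: A system in which single clients matter.}
Let $p$ be a legitimate vector for $U$. All its entries are at least $\gamma L/n\ge c/n$, and some client $v_0$ has $p(v_0)\le R/n$. Call a set $V$ with $v_0\in V\subseteq U$ and $|V|\ge n_0$ \emph{good} if the restriction of $p$ is legitimate for $V$.

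The set $U$ is good. No set of size $n_0$ is good, since safety would require $p(v_0)\ge\gamma L/n_0\ge2R/n$. Let $V$ be a good set of minimum size. Then $|V|>n_0$, and for every $v\in V\setminus\{v_0\}$ the restriction of $p$ is not legitimate for $V\setminus\{v\}$.

Choose $Y_0$ for $V$ by Part~1 of Lemma~\ref{lem:dichotomy}. Write $\Pr$ and $\E$ for the system on $V$. Write $\Pr_v$ for the system on $V\setminus\{v\}$ with the same initial memory. For $v\ne v_0$, the lemma gives
\begin{equation}\label{eq:gap}
\Pr[Y_r=\bot]\le\frac\tau\beta\le\frac14
\qquad\text{and}\qquad
{\Pr}_v[Y_r=\bot]\ge\frac9{10}.
\end{equation}

\emph{Step 2: The total information is small.}
Let $A$ be the set of clients $v\in V\setminus\{v_0\}$ with $p(v)\le2R/n_0$. Since the load is at most $R$, we have $|A|\ge n_0/2$. Each $v\in A$ is quiet in a block with probability at least $1-\ell p(v)\ge1/2$.

Let $G^y$ and $G^y_v$ be the transition laws from outcome $y$ in the systems on $V$ and $V\setminus\{v\}$. Define
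\[
D_v=\E\sum_{j=1}^r\chi^2\big(G_v^{Y_{j-1}}\,\big\|\,G^{Y_{j-1}}\big).
\]
The expectation refers to the system on $V$, which does not depend on $v$. Applying Lemma~\ref{lem:sens} for each block and each value of $Y_{j-1}$ gives
\begin{equation}\label{eq:budget}
\sum_{v\in A}D_v\le12Sr.
\end{equation}

\emph{Step 3: Each client needs constant information.}
Fix $v\in A$. The likelihood ratio
\[
\Lambda_j=\prod_{i=1}^{j}\frac{G_v^{Y_{i-1}}(Y_i)}{G^{Y_{i-1}}(Y_i)}
\]
is a martingale under $\Pr$ with $\Lambda_0=1$. Its $j$-th increment has conditional variance $\Lambda_{j-1}^2\,\chi^2(G_v^{Y_{j-1}}\|G^{Y_{j-1}})$. Stop it when it leaves $(1/2,2)$, or at time $r$. The stopped value has variance at most $4D_v$. By Chebyshev's inequality, the martingale leaves the interval by time $r$ with probability at most $16D_v$. Together with~\eqref{eq:gap}, this yields
\[
\frac1{10}\ge{\Pr}_v[Y_r\ne\bot]=\E\big[\Lambda_r\mathbf 1_{Y_r\ne\bot}\big]\ge\frac12\Big(\frac34-16D_v\Big).
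\]
So $D_v\ge1/30$ for every $v\in A$, and~\eqref{eq:budget} gives $r=\Omega(n/S)$.

Moreover $\Lambda_r\le2^r$, so~\eqref{eq:gap} gives $9/10\le2^r\tau/\beta$. Hence $r=\Omega(\log(\beta/\alpha))$. The theorem follows from $\alpha=\Theta(r\ell)=\Theta(rn)$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:tags}]
In Lemma~\ref{lem:dichotomy}, let $y$ consist of the memory and all tags, and treat an excess of rewrites like a change. The proof is the same. A block has at most $n$ rounds. Let its outcome also be $\bot$ if it contains more than $F$ rewrites, and otherwise append the list of rewritten identifiers and tags. Outcomes now have $S+O(FW)$ bits, and the earlier outcomes determine the state at the start of each block. The proof above applies with all transition laws conditioned on the earlier outcomes.
\end{proof}

\section{Lower Bound for Long Holding Times}\label{app:hold}

In this section we prove Theorem~\ref{thm:hold}. Ideal states are busy and weakly fair with $L=\lambda/2$, $R=\lambda$ and $\gamma=1$. We take $c$ from Theorem~\ref{thm:lower} for these values. If $S>n^{1/3}$, that theorem already gives the claim. So assume $S\le n^{1/3}$, and let
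\[
k=S+3,\qquad n'=n-k,\qquad \ell=\Big\lfloor\frac1{4kq_n}\Big\rfloor=\Theta(n/S).
\]
We use blocks and outcomes as in Appendix~\ref{app:lower}, so $r=O(\alpha S/n)$. A client with probability $q_n$ fails to be quiet in a block with probability $\rho=1-(1-q_n)^\ell$. We have $\rho\le1/(4k)$ and $\rho=\Omega(1/S)$.

\subsection{Hiding Clients from the Certificate}

Let $\mathcal U=\{0,1\}^W$. Since $|\mathcal U|\ge n^2$, at least half of the tuples in $\mathcal U^n$ have distinct entries. For each of these client sets, the constant vector $q_n$ is legitimate, and Part~1 of Lemma~\ref{lem:dichotomy} provides a memory content. Hence one content $y_0$ works for a family $\mathcal F\subseteq\mathcal U^n$ of such tuples with density at least $2^{-S-1}$.

Write a tuple as $(a,z)$ with $a\in\mathcal U^{n'}$ and $z\in\mathcal U^k$. Let $\mathcal G$ be the set of those $a$ for which $\mathcal F_a=\{z:(a,z)\in\mathcal F\}$ has density at least $2^{-S-2}$ in $\mathcal U^k$. Then $\mathcal G$ has density at least $2^{-S-2}$ in $\mathcal U^{n'}$.

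Fix $a\in\mathcal G$ and let $z$ be uniform in $\mathcal F_a$. Choose an inclusion-maximal set $J\subseteq[k]$ for which some value $z^*$ satisfies
\[
\Pr[z_J=z^*]\ge(2/|\mathcal U|)^{|J|},
\]
and fix such a value. The empty set satisfies the condition, so $J$ exists. The left side is at most $2^{S+2}|\mathcal U|^{-|J|}$, so $|J|\le S+2<k$. From now on, condition $z$ on $z_J=z^*$. By maximality of $J$,
\begin{equation}\label{eq:spread}
\Pr[z_X=w]\le(2/|\mathcal U|)^{|X|}\qquad\text{for all }X\subseteq[k]\setminus J\text{ and }w\in\mathcal U^X.
\end{equation}

The \emph{small system} has the clients $(a,z^*)$, and the \emph{large system} has the clients $(a,z)$. Both start with memory $y_0$ and all probabilities equal to $q_n$. Let $\mathbf Q_a$ and $\mathbf P_{a,z}$ be the respective laws of $(Y_1,\dots,Y_r)$. The small system is determined by $a$. It has fewer than $n$ clients, so its initial vector is not ideal. By Lemma~\ref{lem:dichotomy} and the choice of $y_0$, the event $Y_r=\bot$ has probability at least $9/10$ under $\mathbf Q_a$ and at most $\tau/\beta$ under $\mathbf P_{a,z}$. Data processing gives
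\begin{equation}\label{eq:kl-lower}
\KL(\mathbf Q_a\|\mathbf P_{a,z})\ge\tfrac9{10}\ln(\beta/\tau)-\ln2=\Omega(\log(\beta/\alpha)).
\end{equation}

\subsection{Hiding Clients from the Running Server}

Now draw $a$ uniformly from $\mathcal G$, and then draw $z$ from the conditional distribution above. Fix a block $j$ and draw $Y_{j-1}$ from the small system. Given $a$, it is independent of $z$. Let $\Phi_j$ be the expected relative entropy of the small system's transition law from $Y_{j-1}$ with respect to that of the large system. The chain rule says that
\begin{equation}\label{eq:chain}
\E\,\KL(\mathbf Q_a\|\mathbf P_{a,z})=\sum_{j=1}^r\Phi_j.
\end{equation}

\begin{claim}\label{claim:block}
For every $j$, we have $\Phi_j=O(S^2/n)$.
\end{claim}

\begin{proof}
Let $\omega=(Y_{j-1},z^*)$, and let $a_1,\dots,a_{n'}$ be the entries of $a$ in an independent, uniformly random order. This sequence is exchangeable given $\omega$.

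We generate the coins of a client in two steps. First, the client is \emph{active} with probability $2\rho$, and it is quiet if it is not active. Second, an active client is quiet with probability $1/2$, and otherwise tosses its coins conditioned on not being quiet. This gives the correct distribution.

For a list $x$ of identifiers, let $G_\omega(x)$ be the law of the outcome of a block that starts from $Y_{j-1}$, in which the clients $z^*$ behave normally and the only other clients are the entries of $x$, all of them active. To allow repeated identifiers, we extend the server's rule arbitrarily to multisets of pings. The law $G_\omega(x)$ does not depend on the order of $x$. Deleting an entry of $x$ amounts to conditioning on an event of probability $1/2$. Therefore, for a list $w$ of length $d$,
\[
f_\omega(x,w):=\KL\big(G_\omega(x)\,\big\|\,G_\omega(x,w)\big)\in[0,d].
\]

\emph{Step 1: Replacing the hidden clients by uniform identifiers.}
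Let $h$ be an independent binomial variable with parameters $n'$ and $2\rho$. We may take $a_{\le h}=(a_1,\dots,a_h)$ to be the active clients in $a$. Let $X\subseteq[k]\setminus J$ index the active clients that belong only to the large system. Joint convexity gives
\[
\Phi_j\le\E\,f_\omega(a_{\le h},z_X).
\]
The case $X=\emptyset$ contributes nothing. There are at most $k^d/d!$ index sets of size $d$, and each occurs with probability at most $(2\rho)^d$. Given $a$, the tuple $z$ is independent of $(\omega,a_{\le h},X)$. So~\eqref{eq:spread} and $4\rho k\le1$ imply
\begin{equation}\label{eq:uniform}
\Phi_j\le\sum_{d=1}^k\frac1{d!}\,\E\,f_\omega(a_{\le h},w^{(d)}),
\end{equation}
where $w^{(d)}$ is uniform in $\mathcal U^d$ and independent of everything else.

\emph{Step 2: Replacing uniform identifiers by present clients.}
Define
\[
\eta_i=\ln|\mathcal U|-H(a_i\mid\omega,a_1,\dots,a_{i-1})\ge0.
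\]
By exchangeability, and because conditioning cannot increase entropy, $\eta_i$ is nondecreasing in $i$. The random order does not reduce the entropy of $a$, which is $\ln|\mathcal G|$. Also, $\omega$ can be written with $O(SW)$ bits. Since $W\le S$,
\[
\sum_{i=1}^{n'}\eta_i\le n'\ln|\mathcal U|-\ln|\mathcal G|+H(\omega)=O(S^2).
\]
It follows that $\eta_i=O(S^2/n)$ for all $i\le n'/2$.

Fix a value $h\le n'/4$ and $d\le k\le n'/4$. The relative entropy of the law of $(\omega,a_{\le h+d})$ with respect to the law of $(\omega,a_{\le h},w^{(d)})$ is $\eta_{h+1}+\dots+\eta_{h+d}=O(dS^2/n)$. By~\eqref{eq:transfer},
\begin{equation}\label{eq:present}
\E\,f_\omega(a_{\le h},w^{(d)})\le2\,\E\,f_\omega\big(a_{\le h},(a_{h+1},\dots,a_{h+d})\big)+O(d^2S^2/n).
\end{equation}

\emph{Step 3: Removing present clients.}
Let $G_i=G_\omega(a_{\le h+i})$. Then $G_{i-1}\le2G_i$, so $G_d\ge2^{-d}G_i$ for $0\le i\le d$. Write $G_0-G_d$ as a telescoping sum. The Cauchy--Schwarz inequality gives
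\[
\KL(G_0\|G_d)\le\chi^2(G_0\|G_d)\le d\,2^d\sum_{i=1}^d\chi^2(G_{i-1}\|G_i).
\]
For fixed $\omega$ and $a_{\le h+i}$, Lemma~\ref{lem:sens} bounds by $12S$ the sum of the $\chi^2$-divergences obtained by deleting each of the $h+i$ entries. By exchangeability, all these terms have the same expectation. Hence $\E\,\chi^2(G_{i-1}\|G_i)\le12S/(h+1)$, and the right side of~\eqref{eq:present} is
\[
O\Big(\frac{d^2\,2^dS}{h+1}+\frac{d^2S^2}{n}\Big).
\]

It remains to average over $h$. For a binomial variable, $\E[1/(h+1)]\le1/(2\rho n')=O(S/n)$. Moreover $\E h\le n'/8$, so Chebyshev's inequality gives $\Pr[h>n'/4]=O(1/n)$. On that event we use $f_\omega\le d$. Thus the expectation in the $d$-th term of~\eqref{eq:uniform} is $O(d^22^dS^2/n)$. The claim follows because $\sum_d d^22^d/d!$ converges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hold}]
Inequality~\eqref{eq:kl-lower} holds for every pair $(a,z)$ that we may draw. Together with~\eqref{eq:chain} and Claim~\ref{claim:block}, it gives
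\[
\log(\beta/\alpha)=O(rS^2/n)=O(\alpha S^3/n^2).\qedhere
\]
\end{proof}

\end{document}
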